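\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On Linear Functions That Need More Redundancy Than the Sphere-Packing Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a linear function $f$ over $\F_q$ takes $V_f(t)$ values on a Hamming ball of radius $t$, then a function-correcting code (FCC) that protects $f$ against $t$ substitutions needs redundancy at least $\log_q V_f(t)$. This sphere-packing bound has the right leading term when $t=1$, and for binary bijections when $t$ is fixed. We show that it can be too small by a constant factor. For every $q$ and every $t\ge2$ we construct linear functions of arbitrarily large rank $l$ whose sphere-packing bound is at most $\frac{31}{32}l+O(t)$, while every FCC, linear or not, has redundancy at least $l-O(t)$. Coset-wise coding achieves $l+O(t\log l)$. The proof is a weighted version of the eigenvalue bound of Premlal and Rajan, with weights taken from a non-negative biquadratic form. For these functions, with $q$ and $t$ fixed, we also show that the unweighted eigenvalue bound, and every bound obtained from a set of messages of diameter $q^{o(l)}$, give at most $(\frac{31}{32}+o(1))l$.
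\end{abstract}

\section{Introduction}
A receiver often needs one attribute of a message and not the whole of it. Lenz, Bitar, Wachter-Zeh and Yaakobi \cite{FCC} modelled this by function-correcting codes (FCCs). The message $\bu\in\F_q^k$ is sent together with $r$ parity symbols, and the receiver must recover $f(\bu)$ after at most $t$ substitutions. The least possible $r$ is denoted by $r_f(k,t)$. In \cite{FCC} it is bounded from below by choosing a set of messages and applying a Plotkin-type bound to their parities. Bounds for Hamming weight functions, for general fields and for locally bounded functions followed in \cite{GXZZ,LyS,local}.

Premlal and Rajan \cite{PR} studied the problem through a function-dependent graph. They bounded $r_f(k,t)$ in terms of its independence number and, for linear $f$, in terms of its extreme eigenvalues. They also found a class of linear functions for which coset-wise coding, in which the parity depends only on $f(\bu)$, is optimal. They asked for better estimates of the independence number and for functions that come close to their bounds. Later, Rajput, Rajan, Freij-Hollanti and Hollanti \cite{data} gave a Hamming bound for FCCs and began the study of linear encodings. Ho \cite{Ho} determined the optimal redundancy of linear encodings for linear functions when $t=1$.

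Suppose that $q$ and $t$ are fixed and that $f$ is linear. The natural benchmark is the sphere-packing bound $\log_qV_f(t)$, where $V_f(t)$ is the number of values of $f$ on a ball of radius $t$. For $t=1$ it is attained up to an additive constant. For bijections it is the classical Hamming bound, whose leading term is attained by BCH codes when $q=2$ \cite{MS}, and by recent non-linear codes of Yekhanin when $t=2$ and $q$ is arbitrary \cite{Yek}. The Hamming bound is known to be weak when $t$ is proportional to the length or when $q$ is large compared with the length. With $q$ and $t$ fixed, we know of no earlier example of a linear function whose optimal redundancy in the Hamming metric exceeds the sphere-packing bound by a constant factor.

In this paper we construct such functions for every $q$ and every $t\ge2$. For them, $t$ errors reach only a polynomially small fraction of the function values, and yet no encoding does appreciably better than sending the function value itself.

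\subsection{Contributions and Organisation}
Our results are as follows.
\begin{itemize}
\item For every prime power $q$ and every $t\ge2$, we give explicit linear functions of arbitrarily large rank $l$ with
\[
V_f(t)\le5^tq^{31l/32}\qquad\text{and}\qquad l-t\log_q10\le r_f(k,t)\le l+O(t\log l).
\]
For these functions the independence number bound of \cite{PR} is tight to first order, and coset-wise coding is optimal to first order (Section \ref{sec:class}: Theorem \ref{thm:main}).

\item The lower bound comes from putting weights on the edges of the function-dependent graph. The weighted bound itself is standard (Section \ref{sec:weighted}: Theorem \ref{thm:weighted}). The new ingredient is the choice of weights, which rests on an inequality for parabolas over a finite field (Section \ref{sec:form}: Theorem \ref{thm:form}).

\item The weights are needed. For fixed $q$ and $t$, and every linear function whose matrix has non-zero, pairwise non-proportional columns, the eigenvalue bound of \cite{PR} is at most $\log_qV_f(t)+O(1)$ (Section \ref{sec:comp}: Theorem \ref{thm:eig}).

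\item The lower bound has no local proof. For our functions, with $q$ and $t$ fixed, every set of messages of diameter $q^{o(l)}$ can be protected with redundancy $(\frac{31}{32}+o(1))l$. This covers all clique arguments (Section \ref{sec:comp}: Theorem \ref{thm:local} and Corollary \ref{cor:comp}).
\end{itemize}

\subsection{Notations}
We write $w_H$ and $d_H$ for Hamming weight and distance, $B_H(\bu,t)$ for the ball of radius $t$ around $\bu$, and $\mathbf e_i$ for the $i$th unit vector. A ball of radius $t$ in $\F_q^n$, $n\ge1$, has at most $(qn)^t$ elements. The independence number of a graph $\G$ is $\alpha(\G)$. A character of $\F_q^k$ is a homomorphism from its additive group to the complex unit circle, and $\chi_0$ is the trivial character. The Euclidean norm of a complex vector $x$ is $\|x\|$, and $\E$ denotes expectation.

\section{Preliminaries}
Throughout, $f:\F_q^k\to\F_q^l$ is linear and onto. Its \emph{columns} are the vectors $f(\mathbf e_i)$.

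\subsection{Function-Correcting Codes}
\begin{defn}[\cite{FCC,PR}]
An encoding $\mathfrak E(\bu)=(\bu,p(\bu))$, where $p:\F_q^k\to\F_q^r$ is an arbitrary map, is an $(f,t)$-FCC if $d_H(\mathfrak E(\bu),\mathfrak E(\bv))\ge2t+1$ whenever $f(\bu)\ne f(\bv)$. The least $r$ for which one exists is $r_f(k,t)$.
\end{defn}

For $U\subseteq\F_q^k$, let $r_f(U,t)$ be the least redundancy when the condition is imposed only on pairs from $U$. The subset bound of \cite{FCC} is $r_f(k,t)\ge r_f(U,t)$.

\begin{defn}[\cite{FCC,PR}]
The graph $\G_f(t,k,r)$ has vertex set $\F_q^k\times\F_q^r$. Distinct vertices $(\bu,\mathbf p)$ and $(\bv,\mathbf p')$ are adjacent if $\bu=\bv$, or if $f(\bu)\ne f(\bv)$ and the vertices are at Hamming distance at most $2t$.
\end{defn}

\begin{thm}[\cite{PR}]\label{thm:PR}
If an $(f,t)$-FCC of redundancy $r$ exists, then
\begin{equation}\label{eq:indep}
r\ge k-\log_q\alpha(\G_f(t,k,0))
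\end{equation}
and
\begin{equation}\label{eq:eig}
q^r\ge1-\frac{\lambda_{\max}(r)}{\lambda_{\min}(r)},
\end{equation}
where $\lambda_{\max}(r)$ and $\lambda_{\min}(r)$ are the extreme adjacency eigenvalues of $\G_f(t,k,r)$.
\end{thm}

We write $r_{\rm eig}(f,t)$ for the least $r$ that satisfies \eqref{eq:eig}. Upper bounds will come from the following standard construction (compare \cite{FCC,local}).

\begin{lem}\label{lem:colour}
Let $n\ge10t$ be an integer. If the subgraph of $\G_f(t,k,0)$ induced on $U$ has a proper colouring with at most $q^n$ colours, then $r_f(U,t)\le n+4t\log_qn+2t+1$.
\end{lem}
\begin{IEEEproof}
Put $r=n+\lceil2t(1+2\log_qn)\rceil$. Then $r\le n^2$, so a ball of radius $2t-1$ in $\F_q^r$ has at most $(qr)^{2t}\le q^{r-n}$ elements. By the Gilbert bound there are $q^n$ words of length $r$ at mutual distance at least $2t$. Assign one to each colour and use it as the parity.
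\end{IEEEproof}

\subsection{The Sphere-Packing Bound}
Let $V_f(t)=|f(B_H(\mathbf0,t))|$. Two messages in $B_H(\mathbf0,t)$ with different function values need different parities. Hence
\begin{equation}\label{eq:SP}
r_f(k,t)\ge\log_qV_f(t).
\end{equation}
In the other direction, the function values can be coloured greedily with $V_f(2t)\le V_f(t)^2$ colours so that adjacent messages get different colours. For fixed $q$ and $t$, Lemma \ref{lem:colour} therefore gives $r_f(k,t)\le(2+o(1))\log_qV_f(t)$ as $V_f(t)\to\infty$.

\begin{rem}\label{rem:one}
For $t=1$, the bound \eqref{eq:SP} is tight up to an additive constant; see \cite{Ho} for the exact optimum among linear encodings. Indeed, if the non-zero columns span $\nu$ different lines, then $V_f(1)=1+(q-1)\nu$. For $r=\lceil\log_qV_f(1)\rceil+1$, the space $\F_q^r$ has at least $\nu$ lines other than the coordinate axes. Mapping the $\nu$ lines isomorphically to distinct such lines assigns a parity vector to each column, and the resulting linear encoding is an $(f,1)$-FCC.
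\end{rem}

\section{A Weighted Eigenvalue Bound}\label{sec:weighted}
In this section we state the weighted form of the eigenvalue bound that we need. It is an instance of the bounds of Delsarte \cite{Del} and Lov\'asz \cite{Lov}, and we include the short proof.

\begin{defn}
A \emph{polynomial} is a function $P(\chi)=\sum_{\bv\in\F_q^k}c_{\bv}\chi(\bv)$ on the characters of $\F_q^k$. Its \emph{degree} is the largest $w_H(\bv)$ with $c_{\bv}\ne0$. We put
\[
\|P\|_f=\sum_{\bv\in\ker(f)}|c_{\bv}|.
\]
\end{defn}

\begin{thm}\label{thm:weighted}
If $P$ has degree at most $2t$ and $P(\chi)\ge0$ for all $\chi$, then
\[
\alpha(\G_f(t,k,0))\,P(\chi_0)\le q^k\|P\|_f.
\]
\end{thm}
\begin{IEEEproof}
Let $I$ be a largest independent set, and let $n(\bv)$ count the pairs $(\bu,\bu')\in I^2$ with $\bu'-\bu=\bv$. By non-negativity and the orthogonality of characters,
\[
P(\chi_0)|I|^2\le\sum_\chi P(\chi)\Big|\sum_{\bu\in I}\chi(\bu)\Big|^2=q^k\sum_{\bv}c_{\bv}n(\bv).
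\]
If $w_H(\bv)\le2t$ and $f(\bv)\ne\mathbf0$, then $n(\bv)=0$. Also $n(\bv)\le|I|$ for every $\bv$. So the right side is at most $q^k|I|\,\|P\|_f$.
\end{IEEEproof}

The coefficients $c_{\bv}$ with $\bv\notin\ker(f)$ are edge weights for $\G_f(t,k,0)$, and all eigenvalues of the weighted graph are at least $-\|P\|_f$.

\begin{rem}\label{rem:sos}
Sums of squares do not improve on \eqref{eq:SP}. Suppose that $P=\sum_i|R_i|^2$, where each $R_i$ has degree at most $t$. Let $R_{i,z}$ be the sum of the coefficients of $R_i$ over $f^{-1}(z)$. By the Cauchy--Schwarz inequality,
\[
P(\chi_0)=\sum_i\Big|\sum_zR_{i,z}\Big|^2\le V_f(t)\sum_{i,z}|R_{i,z}|^2=V_f(t)\sum_{\bv\in\ker(f)}c_{\bv}\le V_f(t)\|P\|_f.
\]
\end{rem}

\section{A Non-Negative Biquadratic Form}\label{sec:form}
By Remark \ref{rem:sos}, we need a polynomial that is non-negative for some other reason. Non-negative biquadratic forms that are not sums of squares were found by Choi \cite{Choi}, and others arise from unextendible product bases built on tilings by rectangles \cite{UPB,Ter}. Our form also comes from a partition into rectangles. The gain that we need from it is a power of the field size.

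\subsection{Points, Parabolas and Pencils}
Let $\F$ be a finite field of size $Q\ge4$. A \emph{point} is an element $a=(s,v)$ of $X=\F^2$, and $s$ is its \emph{abscissa}. A \emph{parabola} is one of the $Q^3$ univariate polynomials $g$ over $\F$ of degree at most $2$. We identify $g$ with its graph, so $(s,v)\in g$ means $g(s)=v$. A \emph{pencil} is a set of parabolas
\[
b=\{g+\lambda\pi:\lambda\in\F\},
\]
where $\pi$ is a monic irreducible quadratic. Let $Y$ be the set of pencils. There are $D=Q(Q-1)/2$ choices of $\pi$, so $|Y|=Q^2D$ and each parabola lies in $D$ pencils.

Two distinct parabolas share at most two points and lie in at most one common pencil. Since $\pi$ has no root in $\F$, each pencil $b$ contains exactly one parabola through a given point $a$. We call it $g(a,b)$. The level sets of $g(a,b)$ partition $X\times Y$ into $Q^3$ rectangles.

\begin{defn}\label{def:cost}
A quadruple $(a,a',b,b')\in X^2\times Y^2$ is \emph{matched} if $g(a,b)=g(a',b')$. Its weight $\omega(a,a',b,b')$ is $1$ if it is matched and $Q^{-7/2}$ otherwise. For a form $R=\sum R_{aa'bb'}\,x_a\overline{x_{a'}}\,y_b\overline{y_{b'}}$ in $x\in\mathbb C^X$ and $y\in\mathbb C^Y$, we put
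\[
\cost(R)=\sum|R_{aa'bb'}|\,\omega(a,a',b,b').
\]
We write $R(\mathbf1)$ for the value of $R$ when all variables equal $1$.
\end{defn}

\begin{thm}\label{thm:form}
There is a form $R$ that is non-negative on $\mathbb C^X\times\mathbb C^Y$ and satisfies $R(\mathbf1)\ge Q^4$ and $\cost(R)\le85\sqrt Q$.
\end{thm}

The ratio $R(\mathbf1)/\cost(R)$ is thus at least $Q^{7/2}/85$. Sphere packing corresponds to the number of rectangles, which is only $Q^3$.

To define $R$, put
\[
\sigma=\sum_{a\in X}x_a,\qquad x(g)=\sum_{a\in g}x_a,\qquad\eta=\frac1{|Y|}\sum_{b\in Y}y_b,\qquad\beta_g=\frac1{|Y|}\sum_{b\ni g}y_b.
\]
Each pencil has exactly one parabola through $a$, so
\begin{equation}\label{eq:part}
\sum_{g\ni a}\beta_g=\eta\qquad\text{for every }a\in X.
\end{equation}
The main term is
\[
R_0=|\sigma\eta|^2-2\re\Big(\overline\eta\sum_g|x(g)|^2\beta_g\Big)+\sum_g|x(g)\beta_g|^2 .
\]
The correction term is $E=E_1+\dots+E_5$, where
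\begin{gather*}
E_1=\|x\|^2|\eta|^2,\qquad E_2=\|x\|^2\sum_g|\beta_g|^2,\qquad E_3=Q\sum_g|\beta_g|^2\sum_{a\notin g}|x_a|^2,\\
E_4=\sum_g|\beta_g|^2\,|\sigma-x(g)|^2,\qquad E_5=|\sigma\eta|^2/Q.
\end{gather*}
We take
\[
R=R_0+8\sqrt Q\,E.
\]
Theorem \ref{thm:form} follows from Lemmas \ref{lem:pos} and \ref{lem:cost} below.

\subsection{Non-Negativity}
For $x,x'\in\mathbb C^X$, $s\in\F$ and a parabola $g$, define
\[
F^x_s(g)=x_{(s,g(s))}-\frac1Q\sum_{v\in\F}x_{(s,v)},\qquad\Phi_{x,x'}(g)=\sum_{s\ne s'}F_s^x(g)\overline{F_{s'}^{x'}(g)}.
\]
The next lemma uses the counting argument behind the $L^4$ restriction estimate for the cone over a finite field \cite{MT}.

\begin{lem}\label{lem:L4}
If the points in the support of $x$ have at most $j$ different abscissae, then
\[
\sum_g|\Phi_{x,x'}(g)|^2\le jQ\,\|x\|^2\|x'\|^2.
\]
\end{lem}
\begin{IEEEproof}
Fix a non-trivial additive character $\psi$ of $\F$ and write $x_{(s,v)}=\sum_\lambda\hat x(s,\lambda)\psi(\lambda v)$. Then $\sum_{s,\lambda}|\hat x(s,\lambda)|^2=\|x\|^2/Q$, and likewise for $x'$. We have
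\[
\Phi_{x,x'}(g)=\sum_{s\ne s'}\ \sum_{\lambda,\lambda'\ne0}\hat x(s,\lambda)\overline{\hat x'(s',\lambda')}\,\psi\big(\lambda g(s)-\lambda'g(s')\big).
\]
Evaluations at three distinct elements of $\F$ are linearly independent functionals on the space of parabolas. So $s$ and the functional $g\mapsto\lambda g(s)-\lambda'g(s')$ together determine $s'$, $\lambda$ and $\lambda'$. Each functional therefore occurs in at most $j$ non-zero terms. Distinct functionals give orthogonal functions of $g$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_g|\Phi_{x,x'}(g)|^2\le Q^3\cdot j\cdot\frac{\|x\|^2}Q\cdot\frac{\|x'\|^2}Q,
\]
as required.
\end{IEEEproof}

\begin{lem}\label{lem:pos}
For all $x$ and $y$ we have $R_0\ge-8\sqrt Q\,E$.
\end{lem}
\begin{IEEEproof}
For $A\subseteq X$ let $m(A)=\sum_{a\in A}|x_a|^2$, and choose a parabola $h$ that maximises $m(h)$. Dropping the non-negative terms $|x(g)\beta_g|^2$ with $g\ne h$ gives $R_0\ge T_1-2|\eta T_2|$, where
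\[
T_1=|\sigma\eta|^2-2|x(h)|^2\re(\overline\eta\beta_h)+|x(h)\beta_h|^2,\qquad T_2=\sum_{g\ne h}|x(g)|^2\beta_g.
\]
We use $2\sqrt{E_iE_j}\le E$ for $i\ne j$ several times.

\emph{Step 1: the parabola $h$.} Completing the square,
\[
T_1=|\sigma\eta-x(h)\beta_h|^2+2\re\Big(\overline\eta\,x(h)\,\overline{(\sigma-x(h))}\,\beta_h\Big).
\]
Here $|\eta\,x(h)|^2\le QE_1$ and $|(\sigma-x(h))\beta_h|^2\le E_4$. Hence
\begin{equation}\label{eq:T1}
T_1\ge-2\sqrt{QE_1E_4}\ge-\sqrt Q\,E.
\end{equation}

\emph{Step 2: terms that involve at most one abscissa.} Let $\mu=\sigma/Q$, so that $x(g)=\mu+\sum_sF_s^x(g)$. Then $|x(g)|^2=L(g)+\Phi_{x,x}(g)$, where
\[
L(g)=|\mu|^2+2\re\Big(\overline\mu\sum_sF^x_s(g)\Big)+\sum_s|F_s^x(g)|^2.
\]
By \eqref{eq:part}, $\sum_g\phi(g(s))\beta_g=\eta\sum_v\phi(v)$ for every $s$ and every $\phi:\F\to\mathbb C$. We apply this to each term of $L$. The first contributes $Q|\mu|^2\eta$. The second contributes $0$, since $F_s^x$, viewed as a function of $g(s)$, has sum zero. The third contributes $\eta$ times a number in $[0,\|x\|^2]$, since subtracting a mean does not increase a norm. Thus
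\begin{equation}\label{eq:L1}
\Big|\eta\sum_gL(g)\beta_g\Big|\le E_5+E_1.
\end{equation}
Moreover $|\mu|\le\|x\|$ and $\sum_s|F_s^x(h)|^2\le\|x\|^2$. So $|L(h)|\le(2+2\sqrt Q)\|x\|^2\le3\sqrt Q\|x\|^2$, and
\begin{equation}\label{eq:L2}
|\eta L(h)\beta_h|\le3\sqrt{QE_1E_2}.
\end{equation}

\emph{Step 3: terms that involve two abscissae.} Write $x=w+z$, where $w$ keeps two entries of $x$ of largest modulus and is zero elsewhere. Then $\Phi_{x,x}=\Phi_{w,x}+\Phi_{z,x}$. Lemma \ref{lem:L4} with $j=2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:w}
\Big|\eta\sum_{g\ne h}\Phi_{w,x}(g)\beta_g\Big|\le\sqrt{2QE_1E_2}.
\end{equation}
Let $g\ne h$. The choice of $h$ gives $m(g\setminus h)\le m(h\setminus g)\le m(X\setminus g)$. Since $g\cap h$ has at most two points, $m(g\cap h)\le\|w\|^2$. Therefore
\[
\|z\|^2\le m(X)-m(g\cap h)=m(X\setminus g)+m(g\setminus h)\le2m(X\setminus g).
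\]
It follows that $\|z\|^2\sum_{g\ne h}|\beta_g|^2\le2E_3/Q$. Lemma \ref{lem:L4} with $j=Q$ now gives
\begin{equation}\label{eq:z}
\Big|\eta\sum_{g\ne h}\Phi_{z,x}(g)\beta_g\Big|\le|\eta|\,Q\|z\|\|x\|\Big(\sum_{g\ne h}|\beta_g|^2\Big)^{1/2}\le\sqrt{2QE_1E_3}.
\end{equation}

Adding \eqref{eq:L1}--\eqref{eq:z} and using $\sqrt Q\ge2$, we get
\[
2|\eta T_2|\le2E+(3+2\sqrt2)\sqrt Q\,E\le7\sqrt Q\,E.
\]
Together with \eqref{eq:T1}, this proves the lemma.
\end{IEEEproof}

\subsection{The Value and the Cost of the Form}
\begin{lem}\label{lem:cost}
We have $R(\mathbf1)\ge Q^4$ and $\cost(R)\le85\sqrt Q$.
\end{lem}
\begin{IEEEproof}
When all variables equal $1$, we have $\sigma=Q^2$, $x(g)=Q$, $\eta=1$ and $\beta_g=Q^{-2}$. So $R_0(\mathbf1)=Q^4-2Q^3+Q$ and $E_5(\mathbf1)=Q^3$, which gives $R(\mathbf1)\ge Q^4$.

Let $[\,\cdot\,]$ be $1$ if the enclosed statement holds and $0$ otherwise. The coefficient of $x_a\overline{x_{a'}}y_b\overline{y_{b'}}$ in $R_0$ is $|Y|^{-2}$ times
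\[
1-[a'\in g(a,b)]-[a'\in g(a,b')]+[(a,a',b,b')\text{ is matched}].
\]
This number is $0$ for a matched quadruple and lies in $\{-1,0,1\}$ otherwise. Hence $\cost(R_0)\le Q^4\cdot Q^{-7/2}=\sqrt Q$.

The forms $E_1,\dots,E_5$ have non-negative coefficients, and their values at $\mathbf1$ are at most $Q^2$, $Q$, $Q^2$, $Q^3$ and $Q^3$. So the unmatched quadruples contribute at most $3Q^3\cdot Q^{-7/2}\le3/2$ to $\cost(E)$. It remains to bound the sum $e_i$ of the coefficients of $E_i$ over the matched quadruples.

Counting matched quadruples by their common parabola gives
\[
e_1=Q^3\cdot Q\cdot Q^{-4}=1,\qquad e_5=Q^{-1}\cdot Q^3\cdot Q^2\cdot Q^{-4}=1.
\]
In $E_3$ and $E_4$, the summand indexed by $g$ involves only quadruples with $g\in b\cap b'$ and $a,a'\notin g$. If such a quadruple is matched, then $b$ and $b'$ share a second parabola, so $b=b'$. There are $Q^3D$ pairs $(g,b)$ with $g\in b$. For each of them there are at most $Q^2$ points $a$, and at most $Q^3$ pairs $(a,a')$ with $g(a,b)=g(a',b)$. Therefore
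\[
e_3,\ e_4\le\frac{Q^3D\cdot Q^3}{|Y|^2}=\frac{Q^2}D\le\frac83.
\]
Finally $E_2=E_3/Q+\sum_g|\beta_g|^2\sum_{a\in g}|x_a|^2$, and the coefficients of the last form add up to $1$. So $e_2\le5/3$.

Altogether $\cost(E)\le9+3/2$, and $\cost(R)\le\sqrt Q+84\sqrt Q$.
\end{IEEEproof}

\section{A Class of Linear Functions That Exceed the Sphere-Packing Bound}\label{sec:class}
\subsection{Functions for Two and Three Errors}
Fix a prime power $q$ and an integer $m\ge1$. Put $\rho=q^m$ and $Q=\rho^2$, so that $\F_q\subseteq\F_\rho\subset\F=\F_Q$. Let $\M$ be the space of $4\times4$ matrices over $\F$, and let $\M_j$ be the set of those of rank at most $j$. Let
\[
\Lambda=\{\lambda\mathbf I_4:\lambda\in\F_\rho\},
\]
and use a tilde for images in $\widetilde\M=\M/\Lambda$. This quotient has dimension $31m$ over $\F_q$. Define
\begin{align*}
S_3&=\widetilde\M_1\ \subseteq\ \widetilde\M,\\
S_2&=(\widetilde\M_1\times\F_\rho)\cup(\widetilde\M_2\times\{0\})\ \subseteq\ \widetilde\M\times\F_\rho.
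\end{align*}
Each of these sets is closed under multiplication by $\F_q$ and spans its ambient space.

\begin{defn}
For $\tau\in\{2,3\}$, let $f_\tau$ be the $\F_q$-linear function that has one column for each one-dimensional $\F_q$-subspace contained in $S_\tau$, namely a generator of that subspace.
\end{defn}

The ranks of $f_2$ and $f_3$ are $l_2=32m$ and $l_3=31m$. We write $k_\tau$ for the number of columns. The values of $f_\tau$ on vectors of weight at most $1$ are exactly the elements of $S_\tau$.

\begin{lem}\label{lem:balls}
For $\tau\in\{2,3\}$ and every $i\ge0$, we have $V_{f_\tau}(i)\le3q^{l_\tau}\rho^{\,i-\tau-1}$.
\end{lem}
\begin{IEEEproof}
The claim is trivial for $i=0$ and for $i>\tau$. Since $Q\ge4$, the space $\F^4$ has at most $2Q^{j(4-j)}$ subspaces of dimension $j$. Each contains the columns of $Q^{4j}$ matrices. Hence
\[
|\M_1|\le2\rho^{14},\qquad|\M_2|\le2\rho^{24},\qquad|\M_3|\le2\rho^{30}.
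\]
For $f_3$ and $1\le i\le3$, this gives $V_{f_3}(i)\le|\M_i|\le2\rho^{27+i}$. For $f_2$ we have $V_{f_2}(1)\le\rho|\M_2|\le2\rho^{25}$. A sum of two elements of $S_2$ lies in $\widetilde\M_3\times\F_\rho$ or in $\widetilde\M\times\{0\}$, so $V_{f_2}(2)\le3\rho^{31}$.
\end{IEEEproof}

\begin{lem}\label{lem:poly}
For $\tau\in\{2,3\}$ there is a non-negative polynomial $P$ of degree at most $2\tau$ on the characters of $\F_q^{k_\tau}$, with $P(\chi_0)\ge1$ and $\|P\|_{f_\tau}\le85q^{-l_\tau}$.
\end{lem}
\begin{IEEEproof}
We first represent points, parabolas and pencils by subspaces of $\F^4$. For $a=(s,v)$, for $g(s)=g_0+g_1s+g_2s^2$ and for a pencil $b$, put
\[
A_a=\F\cdot(1,s,s^2,v),\qquad H_g=\{z\in\F^4:z_3=g_0z_0+g_1z_1+g_2z_2\},\qquad B_b=\bigcap_{g\in b}H_g.
\]
The $H_g$ are distinct hyperplanes, and $A_a\subseteq H_g$ if and only if $a\in g$. If $b=\{g+\lambda\pi\}$ with $\pi(s)=\pi_0+\pi_1s+s^2$, then $B_b$ is the two-dimensional subspace of $H_g$ on which $\pi_0z_0+\pi_1z_1+z_2=0$. It does not contain $A_a$, because $\pi(s)\ne0$. Thus $A_a+B_b=H_{g(a,b)}$, and
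\begin{equation}\label{eq:span}
A_a+A_{a'}+B_b+B_{b'}=
\begin{cases}
H_{g(a,b)}&\text{if }(a,a',b,b')\text{ is matched},\\
\F^4&\text{otherwise}.
\end{cases}
\end{equation}

Let $\mathbf A$ and $\mathbf B$ be uniformly random matrices in $\M$ with all columns in $A_a$ and in $B_b$ respectively. Their ranks are at most $1$ and $2$. We define random messages $\bu_a$ and $\bv_b$ as follows.
\begin{itemize}
\item For $\tau=3$, let $\bu_a$ have weight at most $1$ and $f_3(\bu_a)=\widetilde{\mathbf A}$. Let $\bv_b$ have weight at most $2$ and $f_3(\bv_b)=\widetilde{\mathbf B}$.
\item For $\tau=2$, let $\bu_a$ and $\bv_b$ both have weight at most $1$, with $f_2(\bu_a)=(\widetilde{\mathbf A},\lambda)$ and $f_2(\bv_b)=(\widetilde{\mathbf B},0)$. Here $\lambda$ is an independent uniform element of $\F_\rho$.
\end{itemize}
Put $x_a(\chi)=\E\chi(\bu_a)$ and $y_b(\chi)=\E\chi(\bv_b)$. With four independent random messages,
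\[
x_a\overline{x_{a'}}\,y_b\overline{y_{b'}}=\E\,\chi(\bu_a-\bu'_{a'}+\bv_b-\bv'_{b'}).
\]
This is a polynomial of degree at most $2\tau$. Its seminorm $\|\cdot\|_{f_\tau}$ is the probability that $\bu_a-\bu'_{a'}+\bv_b-\bv'_{b'}$ lies in $\ker(f_\tau)$.

The matrix $\mathbf A-\mathbf A'+\mathbf B-\mathbf B'$ is uniform among the matrices with all columns in the space \eqref{eq:span}. For a matched quadruple there are $Q^{12}$ of these. They are all singular, so only the zero matrix lies in $\Lambda$. For an unmatched quadruple the matrix is uniform on $\M$. The probability that it lies in $\Lambda$ is therefore $Q^{-12}$ in the first case and $Q^{-31/2}$ in the second. For $\tau=2$, the last coordinate vanishes with independent probability $\rho^{-1}$. In every case,
\[
\|x_a\overline{x_{a'}}\,y_b\overline{y_{b'}}\|_{f_\tau}=q^{-l_\tau}Q^{7/2}\,\omega(a,a',b,b').
\]

Now let $P(\chi)=Q^{-4}R(x(\chi),y(\chi))$, with $R$ from Theorem \ref{thm:form}. Then $P$ is non-negative and has degree at most $2\tau$. Also $P(\chi_0)=Q^{-4}R(\mathbf1)\ge1$. By the triangle inequality, $\|P\|_{f_\tau}\le q^{-l_\tau}Q^{-1/2}\cost(R)\le85q^{-l_\tau}$.
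\end{IEEEproof}

\begin{exmp}
Let $q=2$ and $t=3$. A message for $f_3$ is a set of rank-one $4\times4$ matrices over the field with $4^m$ elements, and $f_3$ returns their sum modulo $\Lambda$. The value has $31m$ bits. The sphere-packing bound is at most $30m+1$. By Lemma \ref{lem:poly}, Theorem \ref{thm:weighted} and \eqref{eq:indep}, every $(f_3,3)$-FCC has at least $31m-6$ parity bits.
\end{exmp}

\subsection{Functions for Any Number of Errors}
\begin{thm}\label{thm:main}
Let $q$ be a prime power, $t\ge2$ and $m\ge1$. There is a linear function $f:\F_q^k\to\F_q^l$ with non-zero, pairwise non-proportional columns and rank $10mt\le l\le16mt$ such that
\[
V_f(t)\le5^tq^{31l/32}\qquad\text{and}\qquad q^{k-l}\le\alpha(\G_f(t,k,0))\le10^tq^{k-l}.
\]
Its optimal redundancy satisfies
\[
l-t\log_q10\ \le\ r_f(k,t)\ \le\ l+4t\log_ql+2t+1.
\]
\end{thm}
\begin{IEEEproof}
Let $n=\lfloor t/2\rfloor$ and write $t=\tau_1+\dots+\tau_n$ with $\tau_j\in\{2,3\}$. Let $f$ be the direct sum of $f_{\tau_1},\dots,f_{\tau_n}$, acting on disjoint blocks of the message. Its columns are non-zero and pairwise non-proportional. Its rank $l=\sum_jl_{\tau_j}$ lies between $10mt$ and $16mt$, and $l\le32mn$.

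The ball $B_H(\mathbf0,t)$ is a union of products of balls whose radii $i_1,\dots,i_n$ add up to $t$. There are at most $2^{t+n}$ choices of radii. By Lemma \ref{lem:balls},
\[
V_f(t)\le2^{t+n}\,3^n\,q^l\rho^{-n}\le(2\sqrt6)^t\,q^{l-mn}\le5^tq^{31l/32}.
\]

A character of $\F_q^k$ is a tuple $(\chi_1,\dots,\chi_n)$ of characters of the blocks. Let $P=\prod_jP_j(\chi_j)$, where $P_j$ is the polynomial of Lemma \ref{lem:poly} for $f_{\tau_j}$. Then $P$ is non-negative, has degree at most $2t$, and satisfies $P(\chi_0)\ge1$. The kernel of $f$ is the product of the kernels of the $f_{\tau_j}$, so
\[
\|P\|_f=\prod_j\|P_j\|_{f_{\tau_j}}\le85^nq^{-l}\le10^tq^{-l}.
\]
Theorem \ref{thm:weighted} gives the upper bound on $\alpha(\G_f(t,k,0))$. The lower bound holds because $\ker(f)$ is an independent set.

The lower bound on $r_f(k,t)$ now follows from \eqref{eq:indep}. The upper bound is Lemma \ref{lem:colour}, with $f(\bu)$ as the colour of $\bu$.
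\end{IEEEproof}

\begin{rem}
Any two values of $f$ are taken at messages within distance $2t$ of each other. So it is immediate that coset-wise coding needs $l$ parity symbols. The content of Theorem \ref{thm:main} is that an arbitrary encoding, whose parity may vary within a coset, needs nearly as many. By Remark \ref{rem:one}, the hypothesis $t\ge2$ cannot be dropped.
\end{rem}

\section{Comparison with Known Bounds}\label{sec:comp}
The Plotkin-type bounds of \cite{FCC,PR} average distance requirements of size at most $2t+1$, so they are $O(t)$. The Hamming bound of \cite{data} is computed from the smallest $t$-neighbourhood of a set of $q^{k-l}$ words in $\F_q^{k+r}$. The set $\ker(f)\times\{\mathbf0\}$ has a neighbourhood of size at most $q^{k-l}V_f(t)(qr)^t$. That bound is therefore satisfied as soon as $q^r\ge V_f(t)(qr)^t$, and it does not improve the leading term of \eqref{eq:SP} for fixed $q$ and $t$. We now turn to the eigenvalue bound and the subset bound.

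\subsection{The Unweighted Eigenvalue Bound}
\begin{thm}\label{thm:eig}
Fix $q$ and $t\ge1$. For every linear function $f$ with non-zero, pairwise non-proportional columns,
\[
r_{\rm eig}(f,t)\le\log_qV_f(t)+O(1),
\]
where the implied constant depends only on $q$ and $t$.
\end{thm}
\begin{IEEEproof}
Below, $c$ and $C$ are positive constants that depend only on $q$ and $t$ and may change from line to line. Since $r_{\rm eig}(f,t)\le r_f(k,t)$, which is bounded when $k$ is bounded, we may assume that $k$ is large. Write $V=V_f(t)$ and $K=\ker(f)$. By hypothesis, $K$ has no non-zero word of weight at most $2$. The graph $\G_f(t,k,0)$ is a Cayley graph, with eigenvalues
\[
\lambda(\chi)=\sum_{\bv\in B_H(\mathbf0,2t)\setminus K}\chi(\bv).
\]
We give two lower bounds on $\theta=-\lambda_{\min}(0)$.

First let $\chi$ be uniform over all characters, so that $\E\lambda=0$. A vector of weight $2t-1$ is within distance $1$ of at most one word of $K$. Hence $K$ has at most $Ck^{2t-1}$ words of weight $2t$, and $\E\lambda^2=|B_H(\mathbf0,2t)\setminus K|\ge ck^{2t}$. If four vectors of weight at most $2t$ add up to zero, their supports cover at most $4t$ positions. So $\E\lambda^4\le Ck^{4t}$. By H\"older's inequality,
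\begin{equation}\label{eq:th1}
\theta\ge\tfrac12\E|\lambda|\ge\tfrac12(\E\lambda^2)^{3/2}(\E\lambda^4)^{-1/2}\ge ck^t.
\end{equation}

Next put $\xi_i=\sum_{a\ne0}\chi(a\mathbf e_i)\in\{q-1,-1\}$ and $z=\sum_i\xi_i$. The sum $W(\chi)=\sum_{\bv\in B_H(\mathbf0,2t)}\chi(\bv)$ is the sum of the elementary symmetric functions of the $\xi_i$ of degrees $0,\dots,2t$. The power sums of the $\xi_i$ of degrees $2,\dots,2t$ are at most $Ck$ in absolute value. Newton's identities therefore give $|W-z^{2t}/(2t)!|\le C\sum_{j<2t}|z|^jk^{t-j/2}$, and hence
\[
cz^{2t}-Ck^t\le W\le C(z^{2t}+k^t).
\]
Now let $\chi$ be uniform over the characters that are trivial on $K$. For these, $\lambda=W-\kappa$, where $\kappa=|K\cap B_H(\mathbf0,2t)|=\E W$. The moment $\E z^{2t}$ counts the pairs of $t$-tuples of weight-one vectors whose sums have the same image under $f$. By the Cauchy--Schwarz inequality it is at least $k^{2t}/V$, so $\kappa\ge ck^{2t}/V-Ck^t$. Also $\E z^2=(q-1)k$, so one of these characters has $W\le Ck^t$. Thus $\theta\ge ck^{2t}/V-Ck^t$. Together with \eqref{eq:th1}, this gives $\theta\ge ck^{2t}/V$.

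Finally, $\G_f(t,k,0)$ is an induced subgraph of $\G_f(t,k,r)$, so $\lambda_{\min}(r)\le-\theta$ by interlacing. If $r\le k$ and $q^r\le k^{2t}$, then the degree of $\G_f(t,k,r)$ is at most $Ck^{2t}$. For such $r$, the right side of \eqref{eq:eig} is at most $C_0V$, with $C_0$ depending only on $q$ and $t$. Since $V\le(qk)^t$, the choice $r=\lceil\log_q(C_0V)\rceil$ meets both conditions for large $k$, and it satisfies \eqref{eq:eig}.
\end{IEEEproof}

\subsection{Sets of Messages of Small Diameter}
The next proof adapts the hashing argument of Orlitsky's two-message protocol \cite{Orl}.

\begin{thm}\label{thm:local}
Let $f$ be any linear function, let $d\ge1$ be an integer, and put $J=\lfloor d\log_2(qk)\rfloor+1$. If $U\subseteq\F_q^k$ has diameter at most $d$, then the subgraph of $\G_f(t,k,0)$ induced on $U$ has a proper colouring with at most
\[
2(d+1)\,J\,(qd)^t\,V_f(t)
\]
colours.
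\end{thm}
\begin{IEEEproof}
Translations are automorphisms of the graph, so we may assume that $U\subseteq B_H(\mathbf0,d)$. Then $|U|\le(qk)^d<2^J$.

Let $\bu,\bv\in U$ be adjacent and of equal weight. At most $t$ of the positions in which they differ lie outside the support of $\bu$. So $\bv-\bu$ is a sum of two vectors of weight at most $t$, the first of which is supported within the support of $\bu$. For a given $\bu$, this leaves at most $\Delta=(qd)^tV_f(t)$ possibilities for $f(\bv)$.

Choose independent uniformly random maps $h_1,\dots,h_J:\F_q^l\to\{1,\dots,2\Delta\}$. Call $j$ good for $\bu$ if $h_j(f(\bu))\ne h_j(f(\bv))$ for every neighbour $\bv\in U$ of the same weight. Each $j$ is good for $\bu$ with probability at least $1/2$. Since $|U|2^{-J}<1$, the maps can be fixed so that every $\bu\in U$ has a good index $j(\bu)$. The triple $\big(w_H(\bu),\,j(\bu),\,h_{j(\bu)}(f(\bu))\big)$ is then a proper colouring.
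\end{IEEEproof}

\begin{corollary}\label{cor:comp}
Fix $q$ and $t\ge2$, and let $m\to\infty$ in Theorem \ref{thm:main}. Then $r_f(k,t)=(1+o(1))l$. On the other hand, each of
\[
\log_qV_f(t),\qquad r_{\rm eig}(f,t),\qquad r_f(U,t)\ \text{ for $U$ of diameter }q^{o(l)}
\]
is at most $(\frac{31}{32}+o(1))l$.
\end{corollary}
\begin{IEEEproof}
The statements on $r_f(k,t)$, $V_f(t)$ and $r_{\rm eig}(f,t)$ follow from Theorems \ref{thm:main} and \ref{thm:eig}. The columns of $f$ are distinct, so $k\le q^l$. Theorem \ref{thm:local} then colours $U$ with $q^{o(l)}V_f(t)$ colours, and Lemma \ref{lem:colour} gives the last bound.
\end{IEEEproof}

\section{Discussion}
We showed that, over every finite field and for every fixed $t\ge2$, the optimal redundancy of a linear function can exceed the sphere-packing bound by a factor of $\frac{32}{31}-o(1)$. For the functions constructed here we determined the independence number of $\G_f(t,k,0)$ up to a factor of $10^t$. The weighted eigenvalue bound gives the right leading term for them, and the unweighted bound and the bounds from sets of small diameter do not.

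We do not claim that $\frac{32}{31}$ is the best constant. For fixed $q$ and $t\ge2$, the largest limiting ratio $r_f(k,t)/\log_qV_f(t)$ over linear functions with $V_f(t)\to\infty$ lies between $\frac{32}{31}$ and $2$, and its value is open. We also do not know whether Theorem \ref{thm:weighted} gives the right leading term for every linear function. Our construction relies on a kernel with many words of low weight, so it gives no new bound for classical error correcting codes.

\end{document}
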